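\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Convergence for Memory-based Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner should keep the gradient of its previous tasks small while it trains on a new task. Han, Kim, Cho and Lee state that replay achieves this at the SGD rate $O(1/\sqrt T)$ whenever the new task receives the smaller step size. Their proof uses two cancellations that do not appear in the statement. We show that the statement is false if either one is dropped, so it cannot be proved as printed. Under a condition weaker than these cancellations, we prove the same rate in a few lines, for every memory scheme and for batch-dependent step sizes on the new task. The proof is one gradient bound and one telescoping sum, and it needs no convergence analysis of the new task. It also shows that our condition is necessary for the rate to hold on average over the iterates.
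\end{abstract}

\section{Introduction}

A model trained on a sequence of tasks tends to lose what it learned from the earlier ones. Memory-based methods counter this by storing a few old examples and using their gradients during later training \citep{gem,agem,er}. For smooth nonconvex losses, a natural measure of success is $\E\|\nabla f(x^t)\|^2$, where $f$ is the mean loss on all previous data and $x^t$ is the model after $t$ steps on the new data.

\citet{han} study this measure for updates with step size $\alpha=c/\sqrt T$ on the memory and $\beta_t$ on the current task. Their main result, Theorem~4.6 in the arXiv numbering, states that
\begin{equation}\label{eq:claim}
\beta_t<\alpha\ \text{ for all }t
\quad\Longrightarrow\quad
\min_{0\le t<T}\E\|\nabla f(x^t)\|^2=O(1/\sqrt T),
\end{equation}
and that for larger $\beta_t$ convergence is not guaranteed, with a bound of $O(\sqrt T)$. The proof expands the descent inequality and isolates a forgetting term. It then establishes a second convergence result, for the union of the memory and the current task. A variance bound over intermediate data sets and a second telescoping sum transfer that result to the forgetting term.

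Two expectations are set to zero along the way. The first is an overfitting term, removed by a lemma that turns out to be incorrect. The second is the interference between the tasks, removed by an assumption in the appendix called the \emph{moderate case}. We therefore cannot prove \eqref{eq:claim} without further hypotheses, and we do not claim to. We prove it in every situation where those two steps are valid. Our contributions are as follows.
\begin{itemize}
\item We prove both parts of the theorem under a single condition that is implied by the two cancellations (Theorem~\ref{thm:main}). The standing assumptions already bound every gradient, so the quadratic term of the descent inequality need not be expanded. This removes the forgetting term, the second convergence result and the transfer between them.
\item We show that the condition is necessary for the averaged rate. One-dimensional examples show that \eqref{eq:claim} fails when only one of the two cancellations holds (Proposition~\ref{prop:examples}).
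\item We record the bound that survives when neither cancellation is assumed (Corollary~\ref{cor:floor}).
\end{itemize}

\section{Related Work}

\textbf{Memory-based methods.}
GEM and A-GEM use stored examples to constrain the update \citep{gem,agem}, while experience replay trains on them directly \citep{er}. \citet{verwimp} give empirical evidence that replay overfits the memory, which is the effect behind our first counterexample. The problem, the target rate and the terms $B_t,\Lambda_t,\Gamma_t$ below are due to \citet{han}. The closest later analysis that we know is that of \citet{keshri} for a federated algorithm. It follows the same chain, including the auxiliary convergence result on the memory and the current task. Recent bounds on the generalization of replay \citep{gong} concern a different quantity.

\textbf{Stochastic gradients in the nonconvex setting.}
Our tools are standard. Telescoping the descent inequality is the argument of \citet{ghadimi}. Treating the alignment of a direction separately from its second moment follows \citet{bottou}. That a bounded smooth function has a bounded derivative goes back to \citet{landau}. Corollary~\ref{cor:floor} adapts the error floor for biased SGD of \citet{ajalloeian}, who also show tightness by letting the bias cancel the gradient. What we add is the observation that these tools suffice here, together with the exact condition and the counterexamples. No external result is used in our proofs beyond elementary inequalities.

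\section{Preliminaries}

Let $P$ and $C$ be the data of the previous and current tasks, with sizes $n_f$ and $n_g$. Their mean losses on $\mathbb R^d$ are
\[
f=\frac1{n_f}\sum_{i\in P}f_i,\qquad g=\frac1{n_g}\sum_{j\in C}g_j .
\]
Training starts from a fixed point $x^0$ and a memory $M_0\subset P$. At step $t=0,\dots,T-1$, the learner draws mini-batches $I_t\subset M_t$ and $J_t\subset C$. Let $u_t$ and $v_t$ be the mean gradients at $x^t$ of the losses in $I_t$ and $J_t$. The update is
\begin{equation}\label{eq:update}
x^{t+1}=x^t-d_t,\qquad d_t=\alpha u_t+\beta_tv_t,\qquad \alpha=c/\sqrt T,
\end{equation}
where $c>0$ is fixed and $\beta_t\ge0$ may depend on both batches and on the past. The learner then forms a new memory $M_{t+1}\subset P\cup C$. Episodic memory keeps $M_{t+1}=M_0$, and reservoir sampling selects $M_{t+1}\subset M_t\cup J_t$. We write
\[
p_t=\nabla f(x^t),\qquad e_t=u_t-p_t,\qquad \Lambda_t=\ip{u_t}{v_t}.
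\]
Expectations are over all randomness, and sums and minima over $t$ run from $0$ to $T-1$.

We use the standing assumptions of \citet[Section~3]{han}.

\begin{assumption}\label{ass}
Every $f_i$ and $g_j$ has an $L$-Lipschitz gradient. The constants
\[
\Delta_f=\sup_x f(x)-\inf_x f(x),\qquad
\sigma_f^2=\sup_x\frac1{n_f}\sum_{i\in P}\|\nabla f_i(x)-\nabla f(x)\|^2
\]
are finite, and so are the corresponding constants $\Delta_g$ and $\sigma_g^2$.
\end{assumption}

The supremum in $\Delta_f$ is part of the original definition. Appendix~\ref{app:unbounded} gives an equally short argument for losses that are only bounded below. Any function $\phi$ with an $L$-Lipschitz gradient, in particular $f$ and $g$, satisfies
\begin{equation}\label{eq:smooth}
\big|\phi(x)-\phi(x-w)-\ip{\nabla\phi(x)}{w}\big|\le\tfrac L2\|w\|^2 ,
\end{equation}
as one sees by integrating the gradient along the segment from $x$ to $x-w$.

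\section{Convergence on the Previous Tasks}

We first identify the two cancellations, then state the convergence results, and finally show that the cancellations cannot be omitted. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Memory Bias and Interference}

For the update \eqref{eq:update}, the overfitting term of \citet{han} is
\[
B_t=(L\alpha^2-\alpha)\ip{p_t}{e_t}+\beta_t\ip{v_t}{e_t}.
\]
Their proof of \eqref{eq:claim} uses, for every $t$,
\[
\text{(C1)}\quad \E[B_t]=0,\qquad\qquad
\text{(C2)}\quad \E[\beta_t\Lambda_t]=0 .
\]
Condition (C2) is the moderate case, in the form applied in the proof of their Lemma~4.5. Condition (C1) is deduced from their Lemma~4.1, which asserts that a uniformly chosen memory gives an unbiased gradient at $x^t$. Such a memory is unbiased at each fixed point, but $x^t$ depends on the memory, and both the lemma and (C1) can fail at $t=1$ (Appendix~\ref{app:examples}). Condition (C1) does hold if $\E[e_t\mid x^t,J_t,\beta_t]=0$, for instance when $I_t$ is a fresh uniform sample of $P$ and $\beta_t$ does not depend on it.

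We only need an upper bound on the total
\[
R_T=\sum_t\E[B_t-\beta_t\Lambda_t],
\]
which is zero under (C1) and (C2).

\subsection{Convergence Analysis}

The first lemma takes the place of the analysis of the current task.

\begin{lemma}\label{lem:G}
Under Assumption~\ref{ass}, $\|\nabla f(x)\|^2\le2L\Delta_f$ for all $x$. Moreover, there is a constant $G$, depending only on the losses, such that for all $t$
\begin{equation}\label{eq:G}
\E\|p_t\|^2,\ \E\|u_t\|^2,\ \E\|v_t\|^2\le G^2 .
\end{equation}
\end{lemma}

Below, $G$ is any constant satisfying \eqref{eq:G}. One telescoping sum gives a two-sided estimate, with no assumption on how the memory or the batches are chosen.

\begin{lemma}\label{lem:balance}
Under Assumption~\ref{ass}, let $\eta\ge\alpha$ be a constant with $\beta_t\le\eta$ for all $t$. Then
\[
\left|\frac1T\sum_t\E\|\nabla f(x^t)\|^2-\frac{R_T}{c\sqrt T}\right|
\le\frac{\Delta_f+4LG^2\eta^2T}{c\sqrt T}.
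\]
\end{lemma}

The two regimes of the main theorem correspond to two choices of $\eta$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $R_T\le r$ for a constant $r$ independent of $T$. Under \textup{(C1)} and \textup{(C2)} one may take $r=0$.
\begin{enumerate}
\item[\textup{(i)}] If $\beta_t\le\alpha=c/\sqrt T$ for all $t$, then
\[
\min_t\E\|\nabla f(x^t)\|^2\le\frac1T\sum_t\E\|\nabla f(x^t)\|^2
\le\frac{\Delta_f+r+4Lc^2G^2}{c\sqrt T}.
\]
\item[\textup{(ii)}] If only $\beta_t\le\beta$ for a fixed $\beta\ge\alpha$, the corresponding bound is $O(\sqrt T+1/\sqrt T)$. In this regime convergence can fail even under \textup{(C1)} and \textup{(C2)}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ifo}
In case \textup{(i)} with bounded batch sizes, $O(1/\epsilon^2)$ evaluations of individual gradients (IFO calls) suffice for $\min_t\E\|\nabla f(x^t)\|^2\le\epsilon$.
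\end{corollary}

\begin{remark}
Since Lemma~\ref{lem:balance} is two-sided, for $\beta_t\le\alpha$ the average of $\E\|\nabla f(x^t)\|^2$ is $O(1/\sqrt T)$ \emph{if and only if} $R_T$ is bounded above. The same holds for $\beta_t\le\kappa\alpha$ with any fixed $\kappa$, so $\beta_t=\alpha$ is not a threshold. The growth of order $\sqrt T$ in (ii) can only describe the upper bound, because the gradient itself is bounded by Lemma~\ref{lem:G}.
\end{remark}

\subsection{Necessity of the Conditions}

\begin{proposition}\label{prop:examples}
There are instances of Assumption~\ref{ass} with $f(x)=\sin x$, $x^0=0$ and losses independent of $T$ for which the following hold for all $c$, $T$ and $t$.
\begin{enumerate}
\item[\textup{(a)}] Fix $1\le m<n_f$. Let $M_0$ be a uniform $m$-subset of $P$, updated by either episodic memory or reservoir sampling. For any choice of $\beta_t$, \textup{(C2)} holds and $\E|f'(x^t)|^2\ge1-m/n_f$.
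\item[\textup{(b)}] Fix $\rho>0$, and let $M_t=P$ and $\beta_t=\rho\alpha$. Then \textup{(C1)} holds and $|f'(x^t)|^2=1$.
\item[\textup{(c)}] Fix $0<\beta\le\pi/4$, and let $M_t=P$ and $\beta_t=\beta$. Then \textup{(C1)} and \textup{(C2)} hold and $\E|f'(x^t)|^2\ge\sin^2\beta$.
\end{enumerate}
\end{proposition}

Part (a) refutes \eqref{eq:claim} for every memory size below $n_f$, even in the moderate case. Part (b) with $\rho<1$ refutes it with a complete memory.

One might try to save \eqref{eq:claim} by assuming that $x^0$ is already trained on $P$. If $\nabla f(x^0)=0$, the claim is trivial because the minimum includes $t=0$. Approximate stationarity does not help. Multiplying the losses in (a) or (b) by any fixed $\delta>0$ gives $|f'(x^0)|=\delta$ and only multiplies the lower bound by $\delta^2$.

\section{Adaptive Step Sizes}

\subsection{General Rules}

Without (C1) and (C2), the same telescoping sum gives convergence to a neighborhood. Let $\mathcal F_t$ be the history before $I_t$ and $J_t$ are drawn, and measure the memory bias by $\zeta^2=\max_t\E\|\E[e_t\mid\mathcal F_t]\|^2$.

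\begin{corollary}\label{cor:floor}
Under Assumption~\ref{ass}, if $\beta_t\le\rho\alpha$ for all $t$ and some $\rho\le1$, then
\[
\frac1T\sum_t\E\|\nabla f(x^t)\|^2
\le\frac{2\Delta_f+4Lc^2G^2}{c\sqrt T}+(\zeta+\rho G)^2 .
\]
\end{corollary}

Thus unbiased replay with $\rho=O(T^{-1/4})$ attains the SGD rate under arbitrary interference. In general the last term is sharp up to a constant factor. Example (b) has $\zeta=0$ and admits $G=1/\rho$, and its left side is $1$. Example (a) with $n_f=2$, $m=1$ and episodic memory has $\zeta=1$, and its left side is at least $1/2$ however small $\rho$ is.

\subsection{NCCL}

The NCCL rule of \citet[Section~5.2]{han} also varies the step size on the memory. Let $L\alpha<1$. When $\Lambda_t>0$, the rule has the form \eqref{eq:update} with $0<\beta_t<\alpha$. When $\Lambda_t\le0$, its step is
\[
\alpha\Big(1-\frac{\Lambda_t}{\|u_t\|^2}\Big)u_t+\alpha v_t
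=\alpha u_t+\alpha\tilde v_t,
\qquad \tilde v_t=v_t-\frac{\Lambda_t}{\|u_t\|^2}u_t,
\]
where we read the ratio as zero if $u_t=0$. Here $\|\tilde v_t\|\le\|v_t\|$ and $\ip{u_t}{\tilde v_t}=0$. The proof of Lemma~\ref{lem:balance} uses nothing about $v_t$ except \eqref{eq:G}, so we may replace $v_t$ by $\tilde v_t$ on these steps, including in $B_t$ and $\Lambda_t$. Then $\beta_t\Lambda_t\ge0$ at every step. Hence Theorem~\ref{thm:main}(i) covers NCCL whenever the resulting $\sum_t\E[B_t]$ is bounded above, with no assumption on interference.

\section{Conclusion}

The SGD rate on previous tasks follows from one gradient bound and one telescoping sum, provided that overfitting and interference have a bounded total in expectation. This condition is also necessary for the averaged rate. It does not follow from sampling the memory uniformly or from giving the current task the smaller step size.

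\appendix

\section{Theoretical Analysis}\label{app:proofs}

\subsection{Proofs of the Main Results}

This subsection contains the entire proof of the convergence rate.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:G}}]
By \eqref{eq:smooth} with $w=\nabla f(x)/L$,
\[
\Delta_f\ge f(x)-f(x-w)\ge\|\nabla f(x)\|^2/(2L).
\]
The definition of $\sigma_f$ gives $\|\nabla f_i(x)-\nabla f(x)\|\le\sqrt{n_f}\,\sigma_f$. Both bounds also hold for $g$. Hence every individual gradient, and every average of such gradients, has norm at most
\[
G=\max_{\phi\in\{f,g\}}\big(\sqrt{2L\Delta_\phi}+\sqrt{n_\phi}\,\sigma_\phi\big).\qedhere
\]
\end{proof}

The factors $\sqrt{n_\phi}$ are there only to allow arbitrary sampling. By the triangle inequality in $L^2$, they can be deleted if $\E\|e_t\|^2\le\sigma_f^2$ and $\E\|v_t-\nabla g(x^t)\|^2\le\sigma_g^2$. \citet{han} use the first bound in their Lemma~4.2, and the second holds when $J_t$ is a fresh uniform sample. In that setting our constants do not depend on the sizes of the data sets.

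\begin{proof}[\textbf{Proof of Lemma~\ref{lem:balance}}]
Since $u_t=p_t+e_t$, the definition of $B_t$ gives
\begin{align}
\ip{p_t}{d_t}
&=\alpha\|p_t\|^2+\alpha\ip{p_t}{e_t}+\beta_t\Lambda_t-\beta_t\ip{v_t}{e_t}\nonumber\\
&=\alpha\|p_t\|^2-(B_t-\beta_t\Lambda_t)+L\alpha^2\ip{p_t}{e_t}.\label{eq:id}
\end{align}
Substitute this into \eqref{eq:smooth} with $\phi=f$, $x=x^t$ and $w=d_t$:
\[
\Big|\alpha\|p_t\|^2-(B_t-\beta_t\Lambda_t)-\big(f(x^t)-f(x^{t+1})\big)\Big|
\le\tfrac L2\|d_t\|^2+L\alpha^2|\ip{p_t}{e_t}| .
\]
By \eqref{eq:G}, $\E\|d_t\|^2\le4\eta^2G^2$ and $\E|\ip{p_t}{u_t-p_t}|\le2G^2$. So the right side has expectation at most $4LG^2\eta^2$. Take expectations, sum over $t$, use $|f(x^0)-f(x^T)|\le\Delta_f$, and divide by $\alpha T=c\sqrt T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ifo}}]
Apply Lemma~\ref{lem:balance} with $\eta=\alpha$ for (i) and with $\eta=\beta$ for (ii). The failure of convergence in (ii) is example (c) below. The bound in (i) has the form $K/\sqrt T$, so $T=\lceil K^2/\epsilon^2\rceil$ steps suffice, each of bounded cost.
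\end{proof}

\subsection{Counterexamples and the Error Floor}\label{app:examples}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:examples}}]
In each example $f$ and $g$ are bounded, and all losses have bounded first and second derivatives. Thus Assumption~\ref{ass} holds.

(a) Let $f_1(x)=n_f\sin x$, and let every other loss in $P\cup C$ be zero. Then $v_t=0$, so (C2) holds. With probability $1-m/n_f$, point $1$ is not in $M_0$. On this event it never enters the memory, so $d_t=0$ and $f'(x^t)=f'(0)=1$ for all $t$.

(b) Let $P$ and $C$ each have one point, with $f(x)=\sin x$ and $g(x)=-\rho^{-1}\sin x$. Then $e_t=0$, so (C1) holds. Also $d_t=0$, so $x^t=0$ for all $t$.

(c) Let $P$ have one point, with $f(x)=\sin x$. Let $C$ have two points, with losses $x$ and $-x$, and let $J_t$ be one fresh uniform point of $C$. Then $e_t=0$ and $v_t$ is a uniform sign independent of $x^t$, which gives (C1) and (C2). The bound is clear at $t=0$. With $y=x^t-\alpha\cos x^t$,
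\[
\E[\cos^2x^{t+1}\mid x^t]
=\frac{\cos^2(y+\beta)+\cos^2(y-\beta)}2
=\frac{1+\cos2y\cos2\beta}2\ge\sin^2\beta.\qedhere
\]
\end{proof}

To see the failure of unbiasedness directly, take (a) with $n_f=2$, $m=1$, $L=2$ and episodic memory. The pair $(x^1,e_1)$ equals $(-2\alpha,\cos2\alpha)$ or $(0,-1)$, each with probability $1/2$. For $0<\alpha<1/2$ this gives
\[
\E[e_1]=-\sin^2\alpha\ne0,\qquad
\E[B_1]=\tfrac12\alpha(1-2\alpha)\sin^22\alpha>0 .
\]

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:floor}}]
Put $a_t=(\E\|p_t\|^2)^{1/2}$ and $z=\zeta+\rho G$. Since $p_t$ is $\mathcal F_t$-measurable, the Cauchy--Schwarz inequality gives
\[
\E\ip{p_t}{d_t}
=\alpha a_t^2+\alpha\E\ip{p_t}{\E[e_t\mid\mathcal F_t]}+\E[\beta_t\ip{p_t}{v_t}]
\ge\alpha(a_t^2-a_tz)\ge\tfrac\alpha2(a_t^2-z^2).
\]
By \eqref{eq:smooth} and \eqref{eq:G}, $\sum_t\E\ip{p_t}{d_t}\le\Delta_f+2Lc^2G^2$. Combine the two bounds and divide by $\alpha T/2$.
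\end{proof}

\section{Additional Results}

Neither result in this appendix is used above.

\subsection{The Bound with the Forgetting Term}

Theorem~4.3 of \citet{han} is an intermediate bound in terms of
\[
\Gamma_t=\tfrac L2\beta_t^2\|v_t\|^2-\beta_t(1-L\alpha)\Lambda_t .
\]
It also needs a condition such as (C1), since $\Gamma_t=0$ in example (a). For completeness we recover it with its constants, by the original computation. Expanding $\|d_t\|^2$ and using \eqref{eq:smooth} and \eqref{eq:id},
\[
f(x^t)-f(x^{t+1})\ge\ip{p_t}{d_t}-\tfrac L2\|d_t\|^2
=\alpha\big(1-\tfrac{L\alpha}2\big)\|p_t\|^2-B_t-\Gamma_t-\tfrac{L\alpha^2}2\|e_t\|^2 .
\]
If (C1) holds, $\E\|e_t\|^2\le\sigma_f^2$ and $L\alpha<2$, summation gives
\[
\min_t\E\|\nabla f(x^t)\|^2
\le\frac1{(1-L\alpha/2)\sqrt T}
\Big(\frac{\Delta_f+\sum_t\E[\Gamma_t]}c+\frac{Lc}2\sigma_f^2\Big).
\]

\subsection{Losses That Are Only Bounded Below}\label{app:unbounded}

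One may prefer to read the loss gaps as $D_f=f(x^0)-\inf f$ and $D_g=g(x^0)-\inf g$. The rate still follows from one telescoping sum. We now also use the sampling properties from the original proof, and the moderate case in its unweighted form $\E[\Lambda_t]=0$.

\begin{proposition}
In Assumption~\ref{ass}, replace $\Delta_f,\Delta_g$ by $D_f,D_g$. Suppose that for all $t$, \textup{(C1)} and \textup{(C2)} hold, $\E[\Lambda_t]=0$, $\E\|e_t\|^2\le\sigma_f^2$, and $J_t$ is a uniform sample of $C$ independent of $\mathcal F_t$ and $I_t$. If $\beta_t\le\alpha\le1/(8L)$, then
\[
\frac1T\sum_t\E\|\nabla f(x^t)\|^2
\le\frac{2D_f+D_g+Lc^2(8\sigma_f^2+4\sigma_g^2)}{c\sqrt T}.
\]
\end{proposition}

\begin{proof}
For fixed $T$ the iterates are bounded, so all expectations are finite. Let $q_t=\nabla g(x^t)$ and $\Phi=f+4L\alpha g$. The gradient of $\Phi$ is $2L$-Lipschitz, and $\|d_t\|^2\le2\alpha^2\|u_t\|^2+2\alpha\beta_t\|v_t\|^2$. Also $2\ip{q_t}{v_t}\ge\|v_t\|^2-\|v_t-q_t\|^2$. The terms in $\|v_t\|^2$ therefore cancel in the descent inequality:
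\begin{align*}
\Phi(x^t)-\Phi(x^{t+1})
&\ge\ip{p_t}{d_t}+4L\alpha\ip{q_t}{d_t}-L\|d_t\|^2\\
&\ge\ip{p_t}{d_t}+L\alpha^2\big(4\ip{q_t}{u_t}-2\|v_t-q_t\|^2-2\|u_t\|^2\big).
\end{align*}
The sampling of $J_t$ gives $\E\ip{q_t}{u_t}=\E[\Lambda_t]=0$ and $\E\|v_t-q_t\|^2\le\sigma_g^2$. Now use \eqref{eq:id}, (C1), (C2) and $2\|u_t\|^2-\ip{p_t}{e_t}\le4\|p_t\|^2+4\|e_t\|^2$ to obtain
\[
\E[\Phi(x^t)-\Phi(x^{t+1})]
\ge\alpha(1-4L\alpha)\,\E\|p_t\|^2-L\alpha^2(4\sigma_f^2+2\sigma_g^2).
\]
Since $4L\alpha\le1/2$, the left side sums to at most $D_f+D_g/2$, and the coefficient of $\E\|p_t\|^2$ is at least $\alpha/2$. Sum over $t$ and divide by $\alpha T/2$.
\end{proof}

\end{document}
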